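# Linear Prediction with Arbitrary Convex Losses in Time $\tilde O(md+d^{3/2}/\delta)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least squares with $m\ge d$ examples in $d$ dimensions, leverage score sampling replaces $m$ by $d$ in the running time of accelerated stochastic methods. We obtain the same saving for linear prediction with arbitrary convex losses. Let the predictor range over the unit $\ell_2$ or $\ell_1$ ball, and let the examples have dual norm at most one. Our randomized algorithm uses $\tilde O(md+d^{3/2}/\delta)$ real arithmetic operations. It finds a predictor that is $\varepsilon$-optimal once each prediction may be moved by $\delta$. The Lipschitz constants of the losses and $1/\varepsilon$ enter only logarithmically. In particular, time $\tilde O(md+d^{3/2}/\varepsilon)$ suffices to maximize the $\ell_2$ or $\ell_1$ margin to additive error $\varepsilon$. It also suffices to find an $\varepsilon$-optimal strategy for the player with $d$ actions in an $m\times d$ zero-sum game with payoffs in $[-1,1]$.

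## 1 Introduction

Reading $m$ dense examples in $\mathbb R^d$ takes time $md$. Accelerated stochastic methods pay a second term, which grows with the difficulty of the problem and again with $m$. Agarwal, Bullins and Hazan (2017) removed this second dependence on $m$ for quadratics. Their Fast Quadratic Solver (Theorem 15, as corrected in their erratum) samples $O(d\log d)$ important examples. It runs in time $\tilde O(md+d\sqrt{d\kappa})$ in place of $\tilde O(md+d\sqrt{m\kappa})$, where $\kappa$ is a condition number. For other losses their method, LiSSA-Sample, reaches such a bound only from a warm start.

We show that the saving requires neither a quadratic model nor a condition number. The problem is

$$\min_{x\in\mathcal X}\ f(x),\qquad f(x)=\sum_{i=1}^m\phi_i(a_i^\top x),$$

where each $\phi_i$ is convex and $m\ge d$.

**Theorem 1 (Informal).** *Let $\mathcal X$ be the unit $\ell_2$ ball, the unit $\ell_1$ ball or the simplex, and let each $a_i$ have dual norm at most one. In time $\tilde O(md+d^{3/2}/\delta)$ one can find $x\in\mathcal X$ such that, with high probability,*

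$$\sum_i\min_{|s|\le\delta}\phi_i(a_i^\top x+s)\le\min_{\mathcal X}f+\varepsilon .$$

*The dependence on $1/\varepsilon$ and on the Lipschitz constants of the losses is polylogarithmic.*

Since the losses may be very steep, the theorem covers constraints and worst-case objectives.

**Theorem 2 (Informal).** *Under the same assumptions, $\max_i(a_i^\top x-c_i)$ can be minimized over $\mathcal X$ to additive error $\varepsilon$ in time $\tilde O(md+d^{3/2}/\varepsilon)$.*

For example, data with margin $\gamma$ can be separated in nearly linear time as soon as $m\ge\sqrt d/\gamma$.

Theorem 2 would not follow from a global version of the bound $d\sqrt{d\kappa}$. The usual reduction to a regularized squared hinge loss has $\kappa\approx m/\varepsilon^2$, so $m$ reappears, and the $\ell_1$ geometry is not captured by a Euclidean condition number. In the other direction, our method does give that global bound for smooth, strongly convex objectives (Corollary 6).

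### 1.1 Overview of Techniques

*Curvature from convexity.* The tolerance $\delta$ lets us make each loss affine near the current prediction. We then spread out its curvature so that it changes slowly. Any curvature met later forces the objective to be strictly convex along the way, and so is paid for by the optimality gap. This bounds the trace of the Hessian by $\tilde O(\mathrm{gap}/\delta^2)$, however steep the losses are.

*Dissipation at every time scale.* We add to an accelerated mirror method a logarithmic number of anchors, refreshed at random at rates $1,\frac12,\frac14,\dots$. Each anchor adds a Bregman divergence to the objective and another to the proximal term. The rate of convergence suffers only logarithmically. In return, the total divergence between consecutive anchors is bounded at every scale.

*Gradient differences.* The gradient at each iterate is estimated from the gradient at an anchor. Examples whose predictions have moved are found with a sketch and treated exactly. The dissipation bound shows that this happens only $\tilde O(m)$ times in total. The remaining examples are sampled by ridge leverage scores, with a ridge that matches both the time scale and the local geometry of the mirror map.

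### 1.2 Comparison with Related Work

*Margins and games.* Table 1 lists running times for the problem of Theorem 2 on dense data.

| Method | Time, up to logarithms |
|---|---|
| Sampling (Grigoriadis and Khachiyan, 1995; Clarkson et al., 2012) | $m/\varepsilon^2$ |
| Variance reduction (Carmon et al., 2019) | $md+m\sqrt d/\varepsilon$ |
| Ball acceleration (Carmon et al., 2024) | $md+m(d/\varepsilon)^{2/3}+d/\varepsilon^2$ |
| Matrix-vector methods (Karmarkar et al., 2026a,b) | $md/\varepsilon^{2/3}$ for the products alone |
| Interior point, polyhedral $\mathcal X$ (van den Brand et al., 2021) | $md+d^{5/2}$ |
| Corollary 5 | $md+d^{3/2}/\varepsilon$ |

Table 1: Running times for $m\ge d$.

The new bound is polynomially smaller than all the others when $d\ll m\ll d^{3/2}$ and $d^{-1}\ll\varepsilon\ll d^{-1/2}$. At $m=d^{5/4}$ and $\varepsilon=d^{-3/4}$ it is nearly linear, namely $d^{9/4}$, while the best of the others is $d^{5/2}$.

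*Empirical risk minimization.* The closest work is that of Agarwal et al. (2020). They obtain the saving when every $\phi_i''$ lies in $[1/M,M]$, at a cost polynomial in $M$, and they ask about more general losses. Dereziński and Sidford (2025) give finer spectral bounds for quadratics. Liu et al. (2025) reach high accuracy for general losses, given through barriers, in time $\tilde O(md+d^6\sqrt m)$. The lower bounds of Woodworth and Srebro (2016) and Arjevani and Shamir (2017) for arbitrary query schedules use $d\gg m$, so they do not apply here.

*Sources of the techniques.*

- Sketch-based sampling by leverage score plus squared displacement comes from robust interior point methods (van den Brand et al., 2020, 2021).
- Computing leverage scores while halving a ridge is due to Li et al. (2013) and Kapralov et al. (2014), using the estimator of Spielman and Srivastava (2011).
- Nested gradient anchors appear in Zhou et al. (2018), and randomly refreshed anchors in Kovalev et al. (2020).
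- Proximal terms at dyadic time scales appear in Karmarkar et al. (2026a).
- Refinement with models that are accurate up to a rescaling of the argument follows Adil et al. (2019) and Chen et al. (2021).

### 1.3 Discussion

Our bounds are for dense data in real arithmetic, and the logarithmic factors are large. For games we compute the value and the strategy of the player with fewer actions, but not the opponent's strategy. Solvers based on fast matrix multiplication can be faster when $m$ is close to $d$ and $\varepsilon$ is very small.

We prove no lower bound. Note, however, that solving a $d\times d$ system with singular values in $[1/T,1]$ to constant relative accuracy is a case of Theorem 2 with $\varepsilon\approx1/(T\sqrt d)$. Our bound is then $\tilde O(d^2T)$, the cost of conjugate gradients.

### 1.4 Organization of the Paper

Section 2 fixes notation. Section 3 derives all results from a single descent step. Section 4 builds a smooth model for that step, and Section 5 minimizes the model. Section 6 proves two sampling lemmas.

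## 2 Preliminaries

We count real arithmetic operations, elementary functions, standard random draws and evaluations of a loss at unit cost. The letter $C$ denotes absolute constants. "With high probability" means with probability $1-q$, for any chosen $q$. The notation $\tilde O$ hides polylogarithmic factors in $m$, $1/\delta$, $\beta/\varepsilon$ and $1/q$.

*Assumptions.* Throughout, $m\ge d$. Each $\phi_i$ is convex and $\beta$-Lipschitz on $[-2,2]$. Only these values matter, so we extend the losses to $\mathbb R$ with slopes $-\beta$ and $\beta$. We write $f^*=\min_{\mathcal X}f$. One of the following holds.

- **(E)** $\mathcal X$ is a closed convex subset of the unit $\ell_2$ ball, with projections computable in time $\tilde O(d)$, and $\|a_i\|_2\le1$. We set $\|\cdot\|=\|\cdot\|_2$ and $V(z,z')=\frac12\|z-z'\|^2$, and fix any $z_0\in\mathcal X$.
- **(S)** $\mathcal X$ is the simplex and $\|a_i\|_\infty\le1$. We set $\|\cdot\|=\|\cdot\|_1$, let $V$ be the relative entropy, and let $z_0$ be uniform.

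The $\ell_1$ ball reduces to (S) by writing $x=x^+-x^-$. In both cases $V(z,z')\ge\frac12\|z-z'\|^2$, and $V(x,z_0)\le2+\ln d$ on $\mathcal X$.

*The Huber function.* Let $H(u)=u^2/2$ for $|u|\le1$, and $H(u)=|u|-\frac12$ otherwise. On vectors we sum over coordinates. The function $H$ is even and convex, and $H(cu)\le c^2H(u)$ for $c\ge1$. Hence

$$H\Big(\sum_kc_ku_k\Big)\le\max\Big\{1,\sum_k|c_k|\Big\}\sum_k|c_k|H(u_k).\tag{1}$$

For scalars we also have $H(u)\le 2u^2/(1+|u|)$.

Given $z'\in\mathcal X$, define *local weights* by $\sigma_j=1$ in case (E) and $\sigma_j=z'_j+1/d$ in case (S). For all $i$ and all $z\in\mathcal X$,

$$\sum_j\sigma_ja_{ij}^2\le2,\qquad \sum_j\sigma_jH\Big(\frac{z_j-z_j'}{\sigma_j}\Big)\le\min\{2,\,4V(z,z')\}.\tag{2}$$

In case (S), the last bound follows from $z\ln(z/z')-z+z'\ge(z-z')^2/(2\max\{z,z'\})$.

*Sampling.* To *sample at rates* $\pi_k\ge0$ is to draw independent weights $\nu_k$ as follows. If $\pi_k\ge1$ then $\nu_k=1$. If $0<\pi_k<1$ then $\nu_k=\mathrm{Poisson}(\pi_k)/\pi_k$. If $\pi_k=0$ then $\nu_k=0$.

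We use three known results.

- *Matrix Chernoff* (Tropp, 2012). Let $M=\sum_kb_kb_k^\top+\lambda I$ and $\pi_k\ge C\ln(d/q)\,b_k^\top M^{-1}b_k$. Then $\frac12M\preceq\sum_k\nu_kb_kb_k^\top+\lambda I\preceq2M$ with probability $1-q$. The Poisson case is a limit of the Bernoulli case.
- *Johnson–Lindenstrauss.* A normalized Gaussian matrix with $C\gamma^{-2}\ln(1/q)$ rows preserves the squared length of a fixed vector to a factor $1\pm\gamma$, with probability $1-q$.
- *Accelerated SVRG* (Allen-Zhu, 2017). Consider a $\lambda$-strongly convex average of $n$ convex, $\Lambda$-smooth functions. Its expected gap can be multiplied by $\gamma$ using $O((n+\sqrt{n\Lambda/\lambda})\ln(1/\gamma))$ component gradients, with $O(d)$ extra work for each.

## 3 Main Theorem

**Theorem 3.** *Under the assumptions of Section 2, let $\delta\in(0,1]$ and $\varepsilon\in(0,\beta]$. In time $\tilde O(md+d^{3/2}/\delta)$ one can find $x\in\mathcal X$ such that, with high probability,*

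$$\sum_i\min_{|s|\le\delta}\phi_i(a_i^\top x+s)\le f^*+\varepsilon .$$

The proof repeats the following step, which is established in Sections 4–6.

**Theorem 4.** *Suppose in addition that $x_0\in\mathcal X$ is given and that each $\phi_i$ is affine on $[a_i^\top x_0-\delta,\ a_i^\top x_0+\delta]$. In time $\tilde O(md+d^{3/2}/\delta)$ one can find $x\in\mathcal X$ such that, with high probability,*

$$f(x)-f^*\le\max\{\varepsilon,\ \tfrac78(f(x_0)-f^*)\}.$$

To *flatten* a loss at $x_0$ with radius $\delta$ is to replace it on this interval by its chord. Flattening preserves convexity and the Lipschitz bound, and does not decrease the loss.

**Proof of Theorem 3.** First interpolate each loss linearly on a grid of mesh at most $\varepsilon/(2m\beta)$. This raises $f$ by at most $\varepsilon/2$, so it suffices to treat the new losses with error $\varepsilon/2$. Binary search now finds a minimizer of each loss. We can therefore evaluate the convex, $\beta$-Lipschitz functions

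$$\phi_i^{[r]}(t)=\min_{|s|\le r}\phi_i(t+s).$$

Let $K=\lceil8\ln(4m\beta/\varepsilon)\rceil$ and $\delta_0=\delta/(2K)$. Let $f_k$ be the objective with losses $\phi_i^{[2k\delta_0]}$. Given $x_k$, obtain $\hat f$ by flattening the losses of $f_{k+1}$ at $x_k$ with radius $\delta_0$.

Each point $t$ of a flattened interval is within $2\delta_0$ of both endpoints. The chord at $t$ is therefore at most $\phi_i^{[2k\delta_0]}(t)$, and so

$$f_{k+1}\le\hat f\le f_k\le f.$$

Applying Theorem 4 to $\hat f$ gives a point $x_{k+1}$ with

$$f_{k+1}(x_{k+1})-f^*\le\max\{\varepsilon/2,\ \tfrac78(f_k(x_k)-f^*)\}.$$

Any starting point has gap at most $2m\beta$. Hence $f_K(x_K)\le f^*+\varepsilon/2$. ∎

**Corollary 5.** *In case (E) or (S), for $\varepsilon\in(0,1]$, the function $\max_i(a_i^\top x-c_i)$ can be minimized over $\mathcal X$ to additive error $\varepsilon$, with high probability, in time $\tilde O(md+d^{3/2}/\varepsilon)$.*

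**Proof.** Given a guess $v$, apply Theorem 3 to $\phi_i(t)=(t-c_i-v)_+$, with tolerance and error both $\varepsilon/4$. If $v$ is at least the optimal value, then $f^*=0$ and the output has value at most $v+\varepsilon/2$. This can be checked in time $O(md)$. The optimal value is within $2$ of the value at any point, so binary search on $v$ finishes the proof. ∎

**Corollary 6.** *For $\varepsilon\in(0,1]$, a point with $f(x)-f^*\le\varepsilon$ can be found with high probability in the following times.*

*(a) Time $\tilde O(md+d^{3/2}/\varepsilon)$, in case (E) or (S), if the Lipschitz constants of the losses sum to at most one.*

*(b) Time $\tilde O(md+d^{3/2}/\sqrt\varepsilon)$, in case (E) or (S), if their smoothness constants sum to at most one.*

*(c) Time $\tilde O(md+d\sqrt{d\kappa})\lceil\log(E_0/\varepsilon)\rceil$, from any point with gap at most a known $E_0>\varepsilon$, in the following unconstrained setting. The $a_i$ are arbitrary, the losses are $C^2$ with computable derivatives, and $\nabla^2f\succeq\lambda I$ and $\operatorname{tr}\nabla^2f\le\kappa\lambda$ on $\mathbb R^d$.*

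**Proof.** Part (a) is Theorem 3 with tolerance and error $\varepsilon/2$.

For (b), flattening raises $f$ by at most $\delta^2/2$. Flattening at the current point and applying Theorem 4 thus turns a gap $E$ into at most $\delta^2/2+\max\{\varepsilon/4,\frac78E\}$. Take $\delta^2=\varepsilon/8$ and iterate.

For (c), let the current point $x$ have gap at most $E$. The minimizer lies within distance $R=\sqrt{2E/\lambda}$ of $x$. Rescale this ball and the nonzero $a_i$ to obtain case (E). Collect the tangents of all losses at $x$ into one linear loss, so that $\beta=O(\kappa E)$.

The error of a chord is at most twice its error at the midpoint. A standard Gaussian exceeds $1$ in absolute value with probability above $0.3$. So, for $\xi\sim N(0,I)$, flattening raises $f$ by at most

$$7\big(\mathbb E f(x+\delta R\xi)-f(x)\big)\le7\delta^2\kappa E.$$

With $\delta=1/(11\sqrt\kappa)$, Theorem 4 gives a point with gap at most $\frac{15}{16}E$. Iterate. ∎

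## 4 A Smooth Model of the Losses

Assume the hypotheses of Theorem 4, and scale the losses so that $f(x_0)-f^*\le1$. For a large absolute constant $C_0$, set

$$L=\Big\lceil C_0\log_2\frac{2m(1+\beta)}{\delta}\Big\rceil,\quad \mu=\frac{\delta}{4L},\quad\rho=\frac1{L^2},\quad\eta=\frac{\rho}{mL},\quad\Lambda=\frac{2500}{\mu^2}.$$

**Lemma 7.** *In time $\tilde O(md)$ one can construct*

$$G(x)=f(x_0)+c^\top(x-x_0)+\sum_{k=1}^n g_k\big(a_k^\top(x-x_0)\big),\qquad n\le mL,$$

*where each $a_k$ is an example up to sign. Write $G^*=\min_{\mathcal X}G$ and $\mathrm{gap}(x)=G(x)-G^*$. Then the following hold.*

*(i) $g_k''=\eta/w_k^2$ for a $1$-Lipschitz function $w_k\ge2^{-L}$. Both $g_k'$ and $w_k$ can be evaluated in constant time.*

*(ii) $G(x_0)=f(x_0)$, $G\ge f-0.01$ on $\mathcal X$, and $G^*\le f(x_0)-\frac14(f(x_0)-f^*)+0.01$.*

*(iii) If $x\in\mathcal X$, $\mathrm{gap}(x)\le40$ and $\|y-x\|\le\mu/2$, then $\sum_kg_k''(y)\le\Lambda$.*

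Here and below, $g_k'(y)$, $g_k''(y)$ and $w_k(y)$ denote values at $a_k^\top(y-x_0)$.

**Theorem 8.** *With probability at least $\frac12$, Algorithm 1 returns a point of $\mathcal X$ with gap at most $0.01$ within time $\tilde O(md+d^{3/2}/\delta)$.*

**Proof of Theorem 4.** Let $\Delta=f(x_0)-f^*$, and assume $\Delta>\varepsilon$. Suppose $\Delta\le E\le2\Delta$. Divide the losses by $E$ and apply Lemma 7 and Theorem 8. By (ii), the output satisfies

$$f(x)\le f(x_0)-\Delta/4+0.03E\le f(x_0)-\Delta/8.$$

Try every $E=2^j\varepsilon\le4m\beta$, each logarithmically many times and with the time limit of Theorem 8. Return the best of the outputs and $x_0$. ∎

**Proof of Lemma 7.** Subtract from each loss its affine part at $x_0$, and collect the slopes into $c$. What remains is a convex function $\varphi\ge0$ of $s=a_i^\top(x-x_0)\in[-2,2]$ that vanishes on $[-\delta,\delta]$.

*Interpolation.* Let $\bar\varphi$ interpolate $\varphi$ linearly at the points $\pm\delta,\pm2\delta,\pm4\delta,\dots$, continuing until $[-2,2]$ is covered. Since $\varphi(s)/s$ and $\bar\varphi(s)/s$ are nondecreasing,

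$$\varphi(s)\le\bar\varphi(s)\le\tfrac12\varphi(2s).$$

The function $\bar\varphi$ is a sum of at most $L$ hinges $J(\pm s-r)_+$, with $0<J\le2\beta$ and $r\ge\delta$. We absorb the sign into $a_k$ and smooth each hinge separately.

*Smoothing a hinge.* Let $w$ be symmetric about $3r/4$, where it takes the value $w_0$. Let it grow away from that point at the rate $\min\{1,w/\mu\}$. Thus it is exponential while below $\mu$ and linear afterwards. Then

$$\int_{\mathbb R}\frac{\eta}{w^2}=\begin{cases}2\eta/w_0&\text{if } w_0\ge\mu,\\ \eta\mu/w_0^2+\eta/\mu&\text{if } w_0<\mu.\end{cases}$$

Choose $w_0$ so that this integral equals $J$. Define $g$ by $g(0)=0$ and $g'(s)=\int_{-\infty}^s\eta/w^2$.

These functions have closed forms, and $w_0\ge\min\{\mu,\sqrt{\eta\mu/J}\}\ge2^{-L}$. This proves (i). It also shows that $w$ reaches $\mu$ within distance $L\mu\le r/4$ of the center. Hence

$$w(s)\ge\mu+\operatorname{dist}(s,[r/2,r])\quad\text{for }s\notin[r/2,r].\tag{3}$$

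*Proof of (ii).* Move the mass of $g''$ outside $[r/2,r]$ to the nearer endpoint. This defines a convex function $\check g$ that vanishes to the left of $r/2$ and satisfies

$$J(s-r)_+\le\check g(s)\le\tfrac12J(2s-r)_+ .$$

The derivatives of $g$ and $\check g$ agree inside the interval. By (3), they differ by at most $\eta/(\mu+u)$ at distance $u$ from it. So $|g-\check g|\le2\eta\ln(1+2/\mu)$ on $[-2,2]$, and these errors sum to at most $2/L\le0.01$ over all hinges.

The sum of the functions $\check g$ belonging to one loss lies between $\varphi(s)$ and $\frac14\varphi(4s)$. The lower bound gives $G\ge f-0.01$. The upper bound, used one quarter of the way from $x_0$ to a minimizer of $f$, gives the bound on $G^*$. In particular, $\mathrm{gap}(x_0)\le2$.

*Proof of (iii).* Since $|w'|\le w/\mu$, the value of $g''$ changes by at most a factor $e$ over a distance $\mu/2$. If $|s|\le\mu$, then (3) gives $g''(s)\le\eta/\mu^2$. If $s\ge\mu$, then

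$$g(s)+g(0)-2g(s/2)=\int_0^s\min\{u,s-u\}\,g''(u)\,du\ge\frac{\mu^2}{8e}\,g''(s),$$

and the same bound holds for $s\le-\mu$. Summed over $k$, the left side equals $G(x)+G(x_0)-2G(\frac{x+x_0}2)$, which is at most $\mathrm{gap}(x)+\mathrm{gap}(x_0)\le42$. Therefore

$$\sum_kg_k''(x)\le\mu^{-2}(n\eta+336e)\le915\mu^{-2}.$$

Passing from $x$ to $y$ costs one more factor $e$. ∎

## 5 The Multi-Anchor Method

### 5.1 Algorithm

Each iteration $t$ receives an independent *level* $\ell_t\in\{0,\dots,L-1\}$, with $\Pr(\ell_t\ge l)=2^{-l}$. We use three notions.

- The *anchor* $s_l(t)$ is the last iteration $s\le t$ with $\ell_s\ge l$, or $0$ if there is none. In particular $s_0(t)=t$.
- The *parent* of $t$ is the last earlier iteration of strictly higher level, if there is one.
- An iteration $s\le t$ is *live* at time $t$ if $s=s_{\ell_s}(t)$.

The live iterations are exactly $t$ and its ancestors, so there are at most $L$ of them.

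> **Algorithm 1: Multi-Anchor Accelerated Method**
>
> **Input:** $G$, $x_0$, $\theta=\mu/(100L)$, $N=\lceil4000/\theta\rceil$, $\alpha=1/(4L)$, $z_{-1}=z_0$
>
> **for** $t=1$ to $N$ **do**
>
> 1. Set $y_t=(1-\theta)x_{t-1}+\theta z_{t-1}$ and draw $\ell_t$.
> 2. Compute an estimate $v_t$ of $\nabla G(y_t)$ by Algorithm 2.
> 3. Set $\tilde v_t=v_t+\alpha\sum_{l:\,s_l(t)\ne0}(v_t-v_{s_l(t)})$.
> 4. Set $z_t=\operatorname{argmin}_{z\in\mathcal X}\ \theta\,\tilde v_t^\top z+\rho\sum_l2^{-l}V(z,z_{s_l(t)-1})$.
> 5. Set $x_t=(1-\theta)x_{t-1}+\theta z_t$.
>
> **Output:** $\frac1N\sum_{t=1}^Nx_{t-1}$

Step 4 is one projection in case (E) and has a closed form in case (S). Note that $\theta^2=\rho/(4\Lambda)$.

### 5.2 Estimator for the Gradient

The estimator uses two lemmas, which are proved in Section 6.

**Lemma 9.** *There is a data structure that stores rows $b_1,\dots,b_n\in\mathbb R^d$. It is built in time $\tilde O(nd)$ and rescales a row in time $\tilde O(d)$. Given $R\in\mathbb R^{d\times O(L)}$, it samples at the rates $\pi_k=\|R^\top b_k\|_2^2$ and lists all $k$ with $\pi_k\ge1$, in expected time $\tilde O(d(1+\sum_k\min\{1,\pi_k\}))$. Over $2^L$ adaptively chosen operations, it fails with probability at most $2^{-L}$.*

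**Lemma 10.** *Let $B$ be the stored matrix. Let $Q\succ0$ be diagonal, with $\sum_k\|Q^{-1}b_k\|_2^2\le h^2$ and $1\le h\le L2^L$. Put $\tau_k=b_k^\top(B^\top B+Q^2)^{-1}b_k$. In expected time $\tilde O(d^{3/2}h)$ one can compute $R\in\mathbb R^{d\times O(L)}$ such that $\tau_k\le\|R^\top b_k\|_2^2\le C\tau_k$ for all $k$, except with probability $2^{-L}$.*

The stored rows are $b_k=a_k/\bar w_k$, where $\bar w_k$ is a recorded value of $w_k$. At iteration $t$, let $\sigma$ be the local weights at $z_{t-1}$, and put

$$h_t=L2^{\ell_t},\qquad Q_t=\frac1{\theta h_t}\operatorname{diag}\Big(\sqrt{\rho/(\eta\sigma_j)}\Big).$$

Since $\rho\sigma_j\ge\rho/d\ge\eta$, every $u\in\mathbb R^d$ satisfies

$$\eta H(\theta h_tQ_tu)\le\rho\sum_j\sigma_jH(u_j/\sigma_j).\tag{4}$$

> **Algorithm 2: Gradient Estimate at Iteration $t$**
>
> If $t$ has no parent, rebuild the structure with $\bar w_k=w_k(y_t)$ and return $\nabla G(y_t)$. Otherwise let $p$ be the parent.
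>
> 1. Undo all rescalings made after iteration $p$. Write $u_k=b_k^\top(y_t-y_p)$.
> 2. Use Lemma 9 to list $\mathcal K=\{k:|u_k|\ge1/(4L)\}$. Reset $\bar w_k=w_k(y_t)$ for $k\in\mathcal K$. Call the resulting matrix $B_t$.
> 3. Compute $R$ by Lemma 10, for $B_t$ and $Q_t$.
> 4. Sample using the matrix $L^4[\,y_t-y_p,\ R\,]$. Then set $\nu_k=1$ for $k\in\mathcal K$.
> 5. Return $v_t=v_p+\sum_k\nu_k\big(g_k'(y_t)-g_k'(y_p)\big)a_k$.

Let $D(x,y)=G(x)-G(y)-\nabla G(y)^\top(x-y)$. For an iteration $t$ with parent $p$, define

$$\xi_t=(v_t-v_p)-(\nabla G(y_t)-\nabla G(y_p)),\qquad \Delta_t=\sum_k\min\{1,u_k^2\},$$

$$\mathcal H_t(u)=\eta H(B_tu)+\eta H(Q_tu),\qquad Z_t=\sup_{\|u\|\le4\theta N}\big(|\xi_t^\top u|-\rho\,\mathcal H_t(u)\big)\ge0.$$

Without a parent, set $\xi_t=0$ and $\Delta_t=Z_t=0$.

We analyze an idealized run, in which any failure in Lemma 9 or 10 is replaced by a correct answer. Within the time limit, which is below $2^L$, the real run differs from it with probability at most $0.05$.

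**Lemma 11.** *Suppose that $t$ has parent $p$ and that $\mathrm{gap}(x_{t-1})\le40$.*

*(a) For all $x$, $\ \eta H(B_t(x-y_t))\le8D(x,y_t)$.*

*(b) $\eta\Delta_t\le C\big(D(x_{t-1},y_p)+D(x_{t-1},y_t)\big)$.*

*(c) Conditioned on all levels and on everything before step 4 of Algorithm 2, $\mathbb E\xi_t=0$ and $\mathbb EZ_t\le\rho\eta\Delta_t+N^{-2}$.*

*(d) The expected time is $\tilde O(d\Delta_t+d^{3/2}h_t)$, if each undoing is charged to the original rescaling.*

**Proof.** From a parent to its child, either $\bar w_k$ is reset or $w_k$ moves by less than $\bar w_k/(4L)$. A chain of ancestors has at most $L$ members. Hence $w_k(y_t)\in[\frac34\bar w_k,\frac54\bar w_k]$. For $k\notin\mathcal K$, the same holds on the whole segment $[y_p,y_t]$.

(a) Put $r=|a_k^\top(x-y)|/w_k(y)$. Since $w_k$ is $1$-Lipschitz, the contribution of $g_k$ to $D(x,y)$ is at least

$$\eta\int_0^r\frac{r-s}{(1+s)^2}\,ds\ge\frac{\eta r^2}{2(1+r)}\ge\frac\eta4H(r).\tag{5}$$

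Replacing $w_k(y_t)$ by $\bar w_k$ costs a factor of at most $25/16$.

(b) Let $r_1$ and $r_2$ be the values of $r$ for the pairs $(x_{t-1},y_p)$ and $(x_{t-1},y_t)$. If both are at most $\frac12$, then $w_k(y_t)\le3w_k(y_p)$, so $|u_k|\le\frac54(r_1+3r_2)$. Otherwise $H(r_1)+H(r_2)\ge\frac18$. In both cases $\min\{1,u_k^2\}\le C(H(r_1)+H(r_2))$. Now sum over $k$ and use (5).

(d) By Lemma 7(iii), $\sum_k\eta/w_k(y_t)^2\le\Lambda$. Together with (2), this gives

$$\sum_k\|Q_t^{-1}b_k\|_2^2\le\frac{\theta^2h_t^2}{\rho}\cdot2\cdot\frac{25}{16}\Lambda\le h_t^2.$$

So Lemma 10 applies, and $\sum_k\tau_k\le\min\{d,h_t^2\}\le\sqrt d\,h_t$. Also $|\mathcal K|\le16L^2\Delta_t$. The time bound follows from Lemmas 9 and 10.

(c) Let $I$ be the set of $k\notin\mathcal K$ whose rate in step 4 satisfies $0<\pi_k<1$. Then

$$\xi_t=\eta\sum_{k\in I}(\nu_k-1)c_kb_k,\qquad |c_k|\le2|u_k|,\qquad\pi_k\ge L^8(u_k^2+\tau_k).$$

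In particular $\mathbb E\xi_t=0$.

Stack $B_t$ on top of $Q_t$ to form $\mathcal B$. Let $\Pi$ be the orthogonal projection onto the column space of $\mathcal B$, so that $\Pi_{kk}=\tau_k$. Then $\xi_t=\eta\mathcal B^\top\zeta$, where $\zeta=\sum_{k\in I}(\nu_k-1)c_k\Pi e_k$. We have

$$\mathbb E\|\zeta\|_2^2=\sum_{k\in I}c_k^2\tau_k/\pi_k\le4L^{-8}\Delta_t.$$

Each coordinate $\zeta_j$ is a centered Poisson sum. Its variance is at most $4L^{-8}\sum_k\Pi_{jk}^2\le4L^{-8}$. Its jumps are at most $2|u_k|\sqrt{\tau_k}/\pi_k\le L^{-8}$. It follows that $\mathbb E\exp(\pm L^4\zeta_j)\le e^4$, and so $\mathbb E(|\zeta_j|-\rho)_+\le Ce^{-L^2}$.

For all real $\zeta_j$ and $r$,

$$|\zeta_jr|\le\frac{\zeta_j^2}{2\rho}+\rho H(r)+(|\zeta_j|-\rho)_+|r|.$$

Apply this with $r=(\mathcal Bu)_j$, which is at most $2^{2L}$ in absolute value when $\|u\|\le4\theta N$. Summing over $j$ and taking expectations proves (c). ∎

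### 5.3 Convergence

**Proof of Theorem 8.** Let $x^*$ minimize $G$ on $\mathcal X$, and extend the levels to an infinite sequence. Let $T$ be the first $t$ at which one of the following happens:

- $t=N$;
- $\mathrm{gap}(x_t)>40$;
- some iteration $s$ has been live for $h_s$ iterations.

The event $\{t\le T\}$ is determined before iteration $t$. Lemma 11 applies to every $t\le T$ that has a parent.

We need a renewal inequality. Suppose that $X_0\ge0$ is fixed and that $X_t\ge0$ is determined before iteration $t$. Then

$$\mathbb E\sum_{t\le T}X_{s_l(t)}\le2^lX_0+\mathbb E\sum_{t\le T}X_t.\tag{6}$$

Indeed, iteration $s$ becomes the anchor of level $l$ with probability $2^{-l}$. It then remains so for $2^l$ iterations on average, independently of the past.

*One iteration.* Define

$$U_t(x)=\mathrm{gap}(x)+\alpha\sum_{l:\,s_l(t)\ne0}D(x,y_{s_l(t)}).$$

The Bregman divergence of $U_t$ lies between $D$ and $2D$. The error of $v_s$ is the sum of $\xi$ over $s$ and its ancestors. Therefore

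$$\tilde v_t=\nabla U_t(y_t)+\sum_{s\text{ live}}\chi_s\xi_s,\qquad \chi_s=1+\alpha\,\#\{l>\ell_s:s_l(s)\ne0\}\le2.$$

Expand $U_t(x_t)$ at $y_t$, using

$$x_t-y_t=(1-\theta)(x_{t-1}-y_t)+\theta(x^*-y_t)+\theta(z_t-x^*).$$

This gives

$$\begin{aligned}U_t(x_t)\le{}&(1-\theta)\big[U_t(x_{t-1})-D(x_{t-1},y_t)\big]+\theta\big[U_t(x^*)-D(x^*,y_t)\big]\\&+\theta\nabla U_t(y_t)^\top(z_t-x^*)+2D(x_t,y_t).\end{aligned}$$

The segment $[y_t,x_t]$ lies within $2\theta\le\mu/2$ of $x_{t-1}$. By Lemma 7(iii),

$$2D(x_t,y_t)\le\Lambda\theta^2\|z_t-z_{t-1}\|^2\le\tfrac\rho2V(z_t,z_{t-1}).$$

Optimality of $z_t$ gives

$$\theta\tilde v_t^\top(z_t-x^*)\le\rho\sum_l2^{-l}\big[V(x^*,z_{s_l(t)-1})-V(x^*,z_t)-V(z_t,z_{s_l(t)-1})\big].$$

The last term for $l=0$ absorbs $2D(x_t,y_t)$ with half to spare.

*Summation.* A *period* of level $l$ is a maximal interval $[s,s']\subseteq[1,T]$ on which $s_l(t)=s$. Summing over the periods of all levels, define

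$$\begin{aligned}
P&=\mathrm{gap}(x_T)+\theta\sum_{t\le T}\mathrm{gap}(x_{t-1}),\\
S_1&=\sum_{[s,s']}\Big[D(x_{s'},y_s)+\theta\sum_{t=s}^{s'}D(x_{t-1},y_s)\Big],\\
S_2&=\sum_{t\le T}\big[D(x_{t-1},y_t)+\theta D(x^*,y_t)\big],\\
S_3&=\rho\sum_{t\le T}\sum_l2^{-l}V(z_t,z_{s_l(t)-1}),\\
S_4&=\sum_{[s,s']}\big[D(x_{s-1},y_s)+\theta(s'-s+1)D(x^*,y_s)\big].
\end{aligned}$$

All of these have finite expectation. Add the inequalities for $t\le T$. The divergences in $U_t$ telescope within each period, and we obtain

$$P+\alpha S_1+\tfrac12S_2+\tfrac12S_3\le2+\alpha S_4+W+\mathrm{Err},$$

where

$$W=\rho\sum_{t\le T}\sum_l2^{-l}\big[V(x^*,z_{s_l(t)-1})-V(x^*,z_t)\big],\qquad \mathrm{Err}=-\sum_{s\le T}\chi_s\xi_s^\top r_s .$$

Here $r_s=\theta\sum_{t=s}^{s'}(z_t-x^*)$, and $[s,s']$ is the period of level $\ell_s$ that starts at $s$.

Each iteration starts at most $L$ periods. Together with (6) for $X_t=D(x^*,y_t)$ and $X_0=0$, this gives $\mathbb ES_4\le L\,\mathbb ES_2$. Applying (6) to $X_t=V(x^*,z_{t-1})$ gives $\mathbb EW\le2\rho L(2+\ln d)\le1$. Writing $\mathcal S=\mathbb E[\alpha S_1+\frac14S_2+\frac12S_3]$, we conclude that

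$$\mathbb EP+\mathcal S\le3+\mathbb E\,\mathrm{Err}.\tag{7}$$

*Total movement.* Fix $t\le T$ and $j\le L-2$. The events $\ell_t=j$ and $\ell_t\ge j+1$ are equally likely. Suppose $p=s_{j+1}(t-1)\neq0$. In the first event, $p$ is the parent of $t$. In the second, a period of level $j+1$ ends at $t-1$ and contributes $D(x_{t-1},y_p)$ to $S_1$. Lemma 11(b) therefore gives

$$\mathbb E\sum_{t\le T}\eta\Delta_t\le C\,\mathbb E(S_1+S_2).\tag{8}$$

*The error term.* We show that each $r_s$ is close, as measured by $\mathcal H_s$, to a vector chosen before $\xi_s$ is drawn. Fix $s\le T$ with a parent. For $1\le k\le\min\{h_s,N\}$, let

$$\mathcal N_{s,k}(u)=\eta H(B_su)+\eta H\big(Q_s(u-k\theta(z_{s-1}-x^*))\big),$$

and let $r^\circ_{s,k}$ minimize this function over $\|u\|\le2\theta N$. By (1), every $u$ in that ball satisfies

$$\mathcal H_s(u-r^\circ_{s,k})\le2\mathcal N_{s,k}(u)+2\mathcal N_{s,k}(r^\circ_{s,k})\le4\mathcal N_{s,k}(u).\tag{9}$$

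By (2) and (4), $\mathcal N_{s,k}(0)\le2\rho$. Taking $u=0$ in (9), we get

$$|\xi_s^\top r^\circ_{s,k}|\le Z_s+8\rho^2.\tag{10}$$

Now let $k_s=s'-s+1$. The definition of $T$ ensures that $k_s\le\min\{h_s,N\}$. Since $\theta z_t=x_t-x_{t-1}+\theta x_{t-1}$,

$$r_s=(x_{s'}-y_s)-(x_{s-1}-y_s)+\theta\sum_{t=s}^{s'}(x_{t-1}-y_s)-k_s\theta(x^*-y_s).$$

The coefficients have total size at most $2+2\theta N\le C$. So (1) and Lemma 11(a) bound $\eta H(B_sr_s)$ by $C$ times the contribution of this period to $S_1+S_4$.

Also $r_s-k_s\theta(z_{s-1}-x^*)=\theta\sum_{t=s}^{s'}(z_t-z_{s-1})$. So (1), (2) and (4) bound the second term of $\mathcal N_{s,k_s}(r_s)$ by $\frac{4\rho}{h_s}\sum_{t=s}^{s'}V(z_t,z_{s-1})$. Summing over $s$ and using (9),

$$\sum_s|\xi_s^\top(r_s-r^\circ_{s,k_s})|\le\sum_sZ_s+C\rho(S_1+S_3+S_4).\tag{11}$$

Let $k_s'$ be the least of $h_s$, $N$ and the total time for which $s$ is live in the infinite level sequence. It depends only on the levels. By Lemma 11(c),

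$$\mathbb E\sum_{s\le T}\chi_s\xi_s^\top r^\circ_{s,k_s'}=0.$$

Moreover $k_s=k_s'$, except for the at most $L$ iterations that are live at time $T$. By (10), replacing $k_s$ by $k_s'$ in this sum changes it by at most $4\sum_sZ_s+32L\rho^2$. Combining this with (11), Lemma 11(c) and (8),

$$\mathbb E\,\mathrm{Err}\le C\rho\,\mathbb E(S_1+S_2+S_3+S_4)+1\le C'\rho L\,\mathcal S+1\le\tfrac12\mathcal S+1,$$

provided that $C_0$ is large enough. Substituting into (7) yields

$$\mathbb EP+\tfrac12\mathcal S\le4.$$

Thus $P\le40$ with probability at least $0.9$. The probability that some $s\le N$ stays live for $h_s$ iterations is at most $Ne^{-(L-1)}\le0.05$. Outside these two failure events $T=N$, and by convexity the output has gap at most $40/(\theta N)\le0.01$.

*Running Time Analysis.* By (8) and $\mathcal S\le8$,

$$\mathbb E\sum_{t\le T}\Delta_t=O(L/\eta)=\tilde O(m).$$

We also have $\mathbb Eh_t\le L^2$ and $N=\tilde O(1/\delta)$.

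It remains to count the iterations without a parent, which cost $\tilde O(md)$ each. For each level below the top, the expected number of its occurrences before the first higher level is one. The top level occurs $N2^{1-L}\le1$ times in expectation. So there are at most $L$ such iterations on average.

By Lemma 11(d), the first $T$ iterations take expected time $\tilde O(md+d^{3/2}/\delta)$. We stop the algorithm at ten times this bound. The total probability of failure is at most $0.1+0.05+0.1+0.05<\frac12$. ∎

## 6 Proofs of the Sampling Lemmas

**Proof of Lemma 9.** Place the rows at the leaves of a complete binary tree of height at most $L$, padding with zeros. Draw a normalized Gaussian matrix $\Gamma$ with $O(L^3)$ rows and one column $\Gamma_k$ for each leaf. Each internal node $v$ stores $\sum_{k\in v}\Gamma_kb_k^\top$. This gives the stated construction and update times.

Given $R$, a node can estimate $\pi(v)=\sum_{k\in v}\pi_k$ to a factor $1\pm\frac1{10L}$ in time $\tilde O(d)$. Let $\hat\pi(v)$ be this estimate multiplied by $(1+1/L)^{\mathrm{height}(v)}$. At the leaves, use the exact value. Then $\hat\pi(v)$ is at least the sum of $\hat\pi$ over the children of $v$, and $\pi(v)\le\hat\pi(v)\le3\pi(v)$.

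Explore from the root all nodes with $\hat\pi\ge1$. There are at most $3\sum_k\min\{1,\pi_k\}$ of them at each depth. The leaves among them are exactly those with $\pi_k\ge1$.

At each maximal node $v$ with $\hat\pi(v)<1$, release $\mathrm{Poisson}(\hat\pi(v))$ particles. A particle at a node $u$ moves to a child $u'$ with probability $\hat\pi(u')/\hat\pi(u)$, and dies with the remaining probability. By Poisson thinning, the leaves receive independent $\mathrm{Poisson}(\pi_k)$ counts. The expected number of particles is at most $3\sum_k\min\{1,\pi_k\}$, which gives the query time.

Whenever the estimates are accurate, the law of the answer does not depend on $\Gamma$. Consider a run in which all answers are drawn from this exact law. Its queries are independent of $\Gamma$, so a union bound shows that all estimates are accurate except with probability $2^{-L}$. The real run can be coupled with it until the first inaccurate estimate. This handles adaptive queries. ∎

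**Proof of Lemma 10.** Rescale coordinates so that $Q=I$. Let $M_\lambda=B^\top B+\lambda I$, and call $R$ *good for* $\lambda$ if

$$b_k^\top M_\lambda^{-1}b_k\le\|R^\top b_k\|_2^2\le C\,b_k^\top M_\lambda^{-1}b_k\quad\text{for all }k.$$

For $\lambda\ge h^2$ we have $\lambda I\preceq M_\lambda\preceq2\lambda I$, so a scaled Gaussian matrix is good. We start at the least such power of two and halve $\lambda$ until it equals $1$. This takes $O(L)$ stages.

Suppose $R$ is good for $2\lambda$. Sample at the rates $CL\|R^\top b_k\|_2^2$, and let $\tilde B$ have the nonzero rows $\sqrt{\nu_k}\,b_k$. By the matrix Chernoff bound, $\tilde M=\tilde B^\top\tilde B+\lambda I$ is within a factor two of $M_\lambda$. The number $n'$ of sampled rows satisfies $\mathbb En'\le CL\min\{d,h^2\}$, and $\mathbb E\|\tilde B\|_F^2\le h^2$.

Let $\Gamma'$ be a fresh Gaussian matrix with $O(L)$ columns. By Johnson–Lindenstrauss, a fixed multiple of

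$$\tilde M^{-1}\big[\tilde B^\top,\ \sqrt\lambda I\big]\,\Gamma'$$

is good for $\lambda$, with a constant that does not depend on the previous stage. It suffices to compute each column to accuracy $2^{-L}$ in the $\tilde M$-norm, because $|b^\top u|\le\|b\|_{\tilde M^{-1}}\|u\|_{\tilde M}$.

To solve these systems, split the rows of $\tilde B$ into at most $2n'$ rows, each of squared length at most $\|\tilde B\|_F^2/n'$, without changing $\tilde B^\top\tilde B$. Each system becomes a finite sum with condition number at most $1+2\|\tilde B\|_F^2$. Accelerated SVRG solves it in time

$$\tilde O\big(d\,(1+n'+\sqrt{n'}\,\|\tilde B\|_F)\big).$$

By Cauchy–Schwarz, the expectation of this is $\tilde O(d^{3/2}h)$. Each stage can be made to fail with probability at most $2^{-2L}$, which completes the proof. ∎

## References

D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.

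N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR, 2017, and erratum.

N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, A. Sidford. Leverage score sampling for faster accelerated regression and ERM. ALT, 2020.

Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.

Y. Arjevani, O. Shamir. Oracle complexity of second-order methods for finite-sum problems. ICML, 2017.

J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS, 2020.

J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC, 2021.

Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

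Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA, 2024.

L. Chen, R. Peng, D. Wang. $\ell_2$-norm flow diffusion in near-linear time. FOCS, 2021.

K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. JACM, 2012.

M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.

M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Operations Research Letters, 1995.

M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.

I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026a.

I. Karmarkar, L. O'Carroll, A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.

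D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.

M. Li, G. Miller, R. Peng. Iterative row sampling. FOCS, 2013.

Y. P. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.

D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM Journal on Computing, 2011.

J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
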